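# Sharp Lipschitz Limits for Unknown Input Observers with Linear Boundary Injection for a Class of Semilinear Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a nonlinearity can be tolerated by an unknown input observer that copies a semilinear hyperbolic PDE/ODE cascade and injects the outflow error. Let $\ell$ be the Lipschitz constant and $\tau$ the transit time, and assume the usual rank condition on the unknown input. If the modes undetectable at the inflow lie on the imaginary axis and enter the PDE, and the whole outflow is measured, a constant gain works whenever $\ell\tau<\pi/2$. A three-channel example shows that at $\ell\tau=\pi/2$ every causal linear injection fails, even if it acts inside the domain and inside the nonlinearity. When the undetectable modes of the example grow at rate $a$, the exact limit of linear boundary injection is $\ell\tau<\arcsin e^{-a\tau}$. For $a>0$ and $\ell\tau$ strictly beyond this limit, any nonlinear injection into these modes that is designed from $\ell$ alone has a cost exponential in the number of channels.

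## I. Introduction

### A. Background and motivation

Transport processes fed by a lumped device are modeled by hyperbolic PDEs whose inflow is the output of an ODE. Most observers for such cascades are a copy of the plant plus a correction that is linear in the output error. The correction may act at the boundary [3], [4], or in the domain, as in backstepping [5]. Circle criterion designs also place it inside the nonlinearity [6]. For Lipschitz nonlinearities, sufficient matrix inequalities are given in [7] for nonlinear boundary dynamics and in [8] for wave equations. Semilinear systems are also treated in [9], by integrating backward along characteristics, and in [10], where the ODE is assumed detectable.

The closest work is that of Cristofaro and Ferrante [1], who extend the unknown input observer (UIO) of [2] to semilinear cascades. Decoupling the unknown input may leave ODE modes that are undetectable at the inflow. We call them *hidden modes*. In [1] they are stabilized by injecting the outflow error through a constant gain, subject to sufficient matrix inequalities. This leaves open how much larger the nonlinearity could be with a better analysis, or with a richer injection. To the best of our knowledge, no sharp bound is available for either question.

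### B. Contributions

The nonlinearity can rotate the estimation error by an angle $\ell\tau$ during one transit, and the unknown input can select the sense of rotation. We show that this mechanism sets the worst-case limit.

1. For the plants of [1], including unequal, space-dependent speeds and partial measurements, and for $\ell\tau<\pi/2$, we give a sufficient condition consisting of one LMI with no line search (Theorem 1). If the hidden modes are imaginary and enter the PDE, and the whole outflow is measured, the observer of [1] can be tuned for every $\ell\tau<\pi/2$ (Proposition 1).
2. The constant $\pi/2$ cannot be improved by any causal linear injection of the outflow error (Theorem 2). On the example that proves this, the inequalities of [1] require $\ell\tau<0.405$ (Example 1).
3. On the same example with hidden growth rate $a\ge0$, linear boundary injection can handle every $\ell$-Lipschitz nonlinearity if and only if $\ell\tau<\arcsin e^{-a\tau}$. The supremum of the guaranteed decay rates is then $\tau^{-1}\ln(1/\sin\ell\tau)-a$ (Corollary 1).
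4. For $a>0$, the same curve governs nonlinear injections into $n$ hidden modes that do not depend on the nonlinearity. Their cost is bounded in $n$ below the curve and at least exponential in $n$ above it (Theorem 3).

Several tools are borrowed. The design combines delay compensation [11], the completion of squares of $\mathcal H_\infty$ filtering [12] and a parametric Lyapunov equation [13]. Bounding a rotation by a Lipschitz constant goes back at least to Yorke [14]. The averaging in Theorem 2 is related to uncertainty thresholds for multiplicative noise [15], [16]. In particular, the threshold $\sqrt{1+1/\sigma^2}$ of [16] for linear control of a scalar stochastic system equals $1/\sin\ell\tau$ at $\sigma=\tan\ell\tau$. Here the plant is deterministic and the averaging weights are complex. Theorem 3 adapts the technique of revealing one direction per round, due to Nemirovski [17].

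Section II sets up the problem. Sections III and IV contain the stability analysis and the design, Section V the lower bounds, and Section VI two examples.

### C. Notation

The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, and the norm of $\mathcal L^2(0,1)$ or $\mathcal L^2(0,1)\times\mathbb R^{n_\chi}$. The symbol $\|\cdot\|$ denotes an $\mathcal L^2$ norm in time. We write $\operatorname{He}(A)=A+A^\top$, $\mathbf e_i$ for the canonical basis vectors, $\mathrm i=\sqrt{-1}$, and $\operatorname{sat}$ for the projection onto $[-1,1]$. PDEs are solved in $\mathcal L^2$ by integration along characteristics. The constant $c$ may change from line to line.

## II. Problem Statement and Outline of Solution

### A. Problem Setup

For $t\ge0$ and $z\in(0,1)$, consider
$$
\begin{aligned}
&\partial_tx+\Lambda(z)\partial_zx+g(x)=0,\qquad x(t,0)=M\chi(t),\\
&\dot\chi=A\chi+Bu+Ew,\qquad y_1=Cx(t,0),\qquad y_2=Nx(t,1).
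\end{aligned}\tag{1}
$$
The input $u$ is known and $w$ is unknown. The matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_x})\succ0$ is continuous on $[0,1]$, and $g$ is $\ell$-Lipschitz. We scale $y_2$ so that $|N|\le1$, and set
$$
\tau_i=\int_0^1\frac{dz}{\lambda_i(z)},\qquad \tau=\int_0^1|\Lambda^{-1}(z)|\,dz,\qquad r=\ell\tau .
$$

In [1], $g(x)=Sf(Tx)$, where $f$ obeys an incremental sector bound with matrices $U_1,U_2$. Such a $g$ is Lipschitz [1, Lemma 1]. Conversely, every $\ell$-Lipschitz $g$ has this form with
$$
S=[I\ \ {-I}],\qquad T=[I\ \ I]^\top,\qquad U_1=0,\qquad U_2=\tfrac\ell2I .\tag{2}
$$
Indeed, the sector bound then reads $|\delta f|^2\le\ell\,\delta y^\top\delta f$ for increments, and it is satisfied by $f(y',y'')=\frac12(\ell y'+g(y'),\ \ell y''-g(y''))$. The bound is equivalent to $|\delta f-\frac\ell2\delta y|\le\frac\ell2|\delta y|$, and $ST=0$, so (2) describes exactly the $\ell$-Lipschitz maps.

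As in [1], the following is assumed throughout.

**Assumption 1.** $\ker(CME)=\{0\}$.

### B. Outline of the Observers

Let $H=E((CME)^\top CME)^{-1}(CME)^\top$, $R=I-HCM$ and $F=RA-K_1CM$, with $K_1$ free. We study the observers
$$
\begin{aligned}
&\partial_t\hat x+\Lambda\partial_z\hat x+g(\hat x+v_3)=v_2,\qquad \hat x(t,0)=M\hat\chi+v_1,\\
&\dot\psi=F\psi+RBu+(K_1+FH)y_1+v,\qquad \hat\chi=\psi+Hy_1 .
\end{aligned}\tag{3}
$$
Let $\hat y_2=N\hat x(t,1)$ and $\tilde y=y_2-\hat y_2$.

**Definition 1.** A *linear injection* is a causal linear map $\tilde y\mapsto(v,v_1,v_2,v_3)$ that is $\mathcal L^2$-bounded on every finite horizon. It is a *boundary injection* if $v_2=v_3=0$. It is a *constant gain* if moreover $v_1=0$ and $v=L\tilde y$.

The constant gain is the observer of [1]. A general linear injection may be time-varying, infinite-dimensional, unstable, and tuned to $g$.

Since $RE=0$, the errors $\epsilon=x-\hat x$ and $e=\chi-\hat\chi$ obey
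$$
\begin{aligned}
&\partial_t\epsilon+\Lambda\partial_z\epsilon=\mathcal N(\epsilon-v_3)-v_2,\qquad \epsilon(t,0)=Me-v_1,\\
&\dot e=Fe-v,\qquad \tilde y=N\epsilon(t,1),
\end{aligned}\tag{4}
$$
where $\mathcal N(q)=g(x-q)-g(x)$. The error is *uniformly globally exponentially stable (UGES) with rate* $\lambda>0$ if, for some $\kappa$,
$$
|(\epsilon,e)(t)|\le\kappa e^{-\lambda t}|(\epsilon,e)(0)|\tag{5}
$$
for all plant trajectories and all initial errors.

The *hidden subspace* $\mathcal V$ is the part of the unobservable subspace of $(RA,CM)$ associated with eigenvalues of nonnegative real part. We consider the undetectable case $\mathcal V\ne\{0\}$. Let the columns of $V$ be an orthonormal basis of $\mathcal V$, and define $F_0,M_0,N_i,C_0$ by
$$
RAV=VF_0,\quad M_0=MV,\quad N_i=N\mathbf e_i\mathbf e_i^\top,\quad C_0=\sum_iN_iM_0e^{-F_0\tau_i}.
$$

In Sections III and IV, $K_1$ is chosen to make the observable part of $F$ Hurwitz, $v_1=v_2=v_3=0$, and $v=Vv_0$. Then $e=Ve_0+e_s$, where $e_s$ is autonomous and exponentially stable, and
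$$
\dot e_0=F_0e_0-v_0.\tag{6}
$$
With $v_0=0$ for $t<0$, define the memory term
$$
m(t)=\sum_iN_iM_0\int_{t-\tau_i}^te^{F_0(t-\tau_i-s)}v_0(s)\,ds .
$$

### C. A Benchmark Family

For $a\ge0$, let $\Sigma_n(a)$ be (1) with $n_x=n_\chi=n+1$ and
$$
\Lambda=\tau^{-1}I,\quad A=\operatorname{diag}(0,aI_n),\quad B=0,\quad E=C^\top=\mathbf e_1,\quad M=N=I .
$$
Writing $\chi=(p,\eta)$, we have $\dot p=w$, $\dot\eta=a\eta$ and $y_1=p$. Moreover $RA=A$, $\mathcal V=\ker C$, $F_0=aI$ and $C_0=e^{-a\tau}V$.

**Remark 1.** For every Lipschitz $g$, the outputs of $\Sigma_n(a)$ determine its state exactly for $t\ge\tau$. As in [9], integrating $\dot\xi=-g(\xi)$ backward from $y_2(t)$ gives $\chi(t-\tau)$, and hence $\eta$ at all times. The limits below are therefore caused by the observer structure and not by a lack of information.

## III. Stability Analysis of the Error Dynamics

When $v_2=v_3=0$, the PDE in (4) can be written as
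$$
\partial_t\epsilon+\Lambda\partial_z\epsilon=\Delta(t,z)\epsilon,\qquad \epsilon(t,0)=b(t),\qquad|\Delta|\le\ell,\tag{7}
$$
with $\Delta=\mathcal N(\epsilon)\epsilon^\top/|\epsilon|^2$, and $\Delta=0$ where $\epsilon=0$. The arguments of this section hold for every measurable $\Delta$ with $|\Delta|\le\ell$. Time norms are taken on an arbitrary interval $(t_0,t_1)$.

**Lemma 1.**

*(a) Solutions of (7) satisfy*
$$
|\epsilon(t_1,\cdot)|^2+\int_{t_0}^{t_1}|\epsilon(t,\cdot)|^2dt+\|\epsilon(\cdot,1)\|^2\le c\big(|\epsilon(t_0,\cdot)|^2+\|b\|^2\big),
$$
*where $c$ depends only on $\ell$ and the extreme speeds.*

*(b) Let $r<\pi/2$ and $\epsilon(t_0,\cdot)=0$. Extend $b$ by zero before $t_0$ and set $(\mathcal Db)_i(t)=b_i(t-\tau_i)$. Then*
$$
\|\cos r\;\epsilon(\cdot,1)-\mathcal Db\|\le\sin r\,\|b\| .
$$

*Proof.* (a) Let $\mu=1+2\ell\max_z|\Lambda^{-1}(z)|$ and $W=\int_0^1e^{-\mu z}\epsilon^\top\Lambda^{-1}\epsilon\,dz$. Integration by parts gives
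$$
\dot W\le|b|^2-e^{-\mu}\big(|\epsilon(t,1)|^2+|\epsilon(t,\cdot)|^2\big).
$$
The integrated inequality extends to $\mathcal L^2$ solutions by density and proves (a).

(b) By causality we may set $b$ and $\Delta$ to zero after $t_1$. Extend $\epsilon$ by zero before $t_0$, and work in $\mathcal L^2(\mathbb R;\mathbb R^{n_x})$. Define a curve $\xi(z)$ in this space by
$$
\xi_i(z)(s)=\epsilon_i\Big(s+\int_0^z\lambda_i^{-1},\ z\Big).
$$
Then $\xi(0)=b$ and $\mathcal D\xi(1)=\epsilon(\cdot,1)$. Componentwise time shifts are isometries. Integration along characteristics therefore shows that $\xi$ is absolutely continuous, with
$$
\|\xi'\|\le k\|\xi\|,\qquad k(z)=\ell|\Lambda^{-1}(z)|,\qquad\int_0^1k=r .
$$

If $b=0$, then $\xi=0$. Otherwise let $\phi=2\langle b,\xi\rangle/(\|b\|^2+\|\xi\|^2)\in[-1,1]$. Expanding the square gives $\|b-\phi\xi\|^2=(1-\phi^2)\|b\|^2$. Hence
$$
|\phi'|=\frac{2|\langle b-\phi\xi,\xi'\rangle|}{\|b\|^2+\|\xi\|^2}\le k\sqrt{1-\phi^2}.
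$$
It follows that $|(\arccos\theta\phi)'|\le k$ for $0<\theta<1$. Since $\phi(0)=1$, integrating and letting $\theta\to1$ gives $\phi(1)\ge\cos r$. Consequently
$$
\|\cos r\,\xi(1)-b\|^2-\sin^2r\,\|b\|^2=\cos r\,\big(\|b\|^2+\|\xi(1)\|^2\big)\big(\cos r-\phi(1)\big)\le0 .
$$
Apply the isometry $\mathcal D$ and restrict to $(t_0,t_1)$. ∎

**Theorem 1.** *Let $r<\pi/2$, and suppose that $X\succ0$ and $\delta>0$ satisfy*
$$
\operatorname{He}(XF_0)-C_0^\top C_0+\sin^2r\;M_0^\top M_0\preceq-\delta I .\tag{8}
$$
*Set $G=X^{-1}C_0^\top$. Each of the following injections makes the error UGES for every $\ell$-Lipschitz $g$:*

*(a) $v_0=G(\cos r\,\tilde y-m)$;*

*(b) $v_0=\cos r\,G\tilde y$, provided that $|G|\le\gamma_0$, where $\gamma_0>0$ depends on $\delta$ and the linear plant data but not on $X$.*

*Proof.* Write $v_0=G\nu$, and let $\iota=0$ in case (a) and $\iota=1$ in case (b). Define
$$
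Z(t)=|(\epsilon,e)(t)|^2+\int_{t-\tau}^t|v_0|^2ds .
$$

Keeping $\Delta$ fixed, split $\epsilon$ on $(t_0,t_1)$ into two solutions of (7). The first has zero initial state and inflow $M_0e_0$, and we apply Lemma 1(b) to it. The second has initial state $\epsilon(t_0,\cdot)$ and inflow $Me_s$. By Lemma 1(a), its outflow has squared norm at most $cZ(t_0)$.

For $t\ge t_0+\tau_i$, equation (6) gives
$$
e_0(t-\tau_i)=e^{-F_0\tau_i}e_0(t)+\int_{t-\tau_i}^te^{F_0(t-\tau_i-s)}v_0(s)\,ds .
$$
For $t_0\le t<t_0+\tau_i$, the right-hand side equals
$$
e^{F_0(t-\tau_i-t_0)}e_0(t_0)+\int_{t-\tau_i}^{t_0}e^{F_0(t-\tau_i-s)}v_0(s)\,ds,
$$
whose norm is at most $c\sqrt{Z(t_0)}$. Therefore
$$
\nu=C_0e_0+\zeta,\qquad \zeta=Nd+\varphi+\iota m,
$$
with $\|d\|\le\sin r\,\|M_0e_0\|$ and $\|\varphi\|^2\le cZ(t_0)$.

Completing the square yields
$$
\frac d{dt}e_0^\top Xe_0=e_0^\top\big(\operatorname{He}(XF_0)-C_0^\top C_0\big)e_0-|\nu|^2+|\zeta|^2 .
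$$
Choose $\theta>0$ with $\theta|M_0|^2\le\delta/2$. Young's inequality gives
$$
\|\zeta\|^2\le(1+\theta)\sin^2r\,\|M_0e_0\|^2+2(1+\theta^{-1})\big(\|\varphi\|^2+\iota\|m\|^2\big).
$$
Integrating and using (8), we obtain
$$
(e_0^\top Xe_0)(t_1)+\tfrac\delta2\|e_0\|^2+\|\nu\|^2\le cZ(t_0)+2\iota(1+\theta^{-1})\|m\|^2 .
$$
Also $\|m\|^2\le c_0(|G|^2\|\nu\|^2+Z(t_0))$, with $c_0$ independent of $X$. In case (b), the term in $\|\nu\|^2$ is absorbed on the left if $2(1+\theta^{-1})c_0\gamma_0^2\le\frac12$.

In both cases, Lemma 1(a) now gives
$$
Z(t_1)+\int_{t_0}^{t_1}Z\,dt\le\bar c\,Z(t_0)\qquad\text{for all }t_1\ge t_0\ge0,
$$
with $\bar c$ independent of $\Delta$. Thus $(t_1-t_0)Z(t_1)\le\bar c\int_{t_0}^{t_1}Z\,dt\le\bar c^2Z(t_0)$. So $Z$ is at least halved over each interval of length $2\bar c^2$, which proves (5). ∎

## IV. Observer Design

### A. Design with Imaginary Hidden Modes

**Proposition 1.** *Let $r<\pi/2$ and let the spectrum of $F_0$ be imaginary. Then (8) is feasible if and only if*
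$$
\big|N\operatorname{diag}(e^{-\mathrm i\omega\tau_i})M_0q\big|>\sin r\,|M_0q|\quad\text{whenever }F_0q=\mathrm i\omega q,\ q\ne0 .\tag{9}
$$
*In that case, one constant gain makes the error UGES for every $\ell$-Lipschitz $g$. For $N=I$, condition (9) only requires $M_0q\ne0$.*

*Proof.* Let $Q=C_0^\top C_0-\sin^2r\,M_0^\top M_0$. Condition (9) says that $q^*Qq>0$ for every eigenvector $q$. It is necessary because $q^*\operatorname{He}(XF_0)q=0$.

Suppose that no symmetric $X$ satisfies $\operatorname{He}(XF_0)\prec Q$. By separation, there is a nonzero $W\succeq0$ with $\operatorname{He}(F_0W)=0$ and $\operatorname{tr}(QW)\le0$. Write $W=YY^\top$ with $Y$ of full column rank. The range of $W$ is $F_0$-invariant, so $F_0Y=YO$ for some $O$, and $\operatorname{He}(O)=0$. Diagonalizing $O$ unitarily gives $W=\sum_kq_kq_k^*$, where the $q_k$ are eigenvectors of $F_0$. This contradicts (9).

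Under (9), we thus have $\operatorname{He}(X_0F_0)-Q\preceq-2\delta I$ for some symmetric $X_0$ and $\delta>0$. For $\alpha>0$, put
$$
X_\alpha=\delta\int_0^\infty e^{-2\alpha t}e^{-F_0^\top t}e^{-F_0t}dt .
$$
Then $\operatorname{He}(X_\alpha F_0)=\delta I-2\alpha X_\alpha\preceq\delta I$. No nonzero solution of $\dot q=-F_0q$ is square integrable. By monotone convergence and compactness of the unit sphere, $\lambda_{\min}(X_\alpha)\to\infty$ as $\alpha\downarrow0$.

For small $\alpha$, the matrix $X=X_0+X_\alpha$ is therefore positive definite, satisfies (8), and gives $|G|\le\gamma_0$. Theorem 1(b) applies with $L=\cos r\,VG$. ∎

**Remark 2.** No observer can dispense with $M_0q\ne0$. Since $RA-A$ has its range in that of $E$, the motion $\operatorname{Re}(e^{\mathrm i\omega t}Vq)$ can be added to $\chi$ by changing $w$. If $M_0q=0$, this changes neither output.

### B. Design with a Prescribed Rate

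For $0<r\le\pi/2$, define
$$
\lambda^\star=\frac1\tau\ln\frac1{\sin r}-a .
$$

**Proposition 2.** *For $\Sigma_n(a)$ and $0<\lambda<\lambda^\star$, one linear boundary injection makes the error UGES with rate $\lambda$ for every $\ell$-Lipschitz $g$.*

*Proof.* Take $K_1=(1+\lambda)\mathbf e_1$. The signals $e^{\lambda(t-\tau z)}\epsilon$, $e^{\lambda t}e$, $e^{\lambda t}v$ and $e^{\lambda(t-\tau)}\tilde y$ satisfy the error equations of $\Sigma_n(a+\lambda)$, with $K_1=\mathbf e_1$ and the same $\Delta$. For that system, (8) reads
$$
2(a+\lambda)X\preceq\big(e^{-2(a+\lambda)\tau}-\sin^2r-\delta\big)I .
$$
Since $\lambda<\lambda^\star$, this holds for a small $\delta$ and a small multiple $X$ of $I$. Apply Theorem 1(a) to the weighted signals. ∎

## V. Limits of Output Injection

### A. Linear Injection

Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $J_0=\operatorname{diag}(0,J)$. For $(p,q)\in\mathbb R\times\mathbb R^2$, define
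$$
g_\ell(p,q)=\big(0,\ -\ell\operatorname{sat}(p/|q|)\,Jq\big),\qquad g_\ell(p,0)=0 .
$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *The map $g_\ell$ is $\ell$-Lipschitz.*

**Lemma 3.** *Consider $\Sigma_n(a)$. Fix $K_1$, a linear injection and a horizon $t_f$. In (4), let $\mathcal N$ be any map that is measurable in $(t,z)$, $\ell$-Lipschitz in its argument, and zero at zero.*

*(a) System (4) has a unique solution on $[0,t_f]$, and $\|\tilde y\|\le c|(\epsilon,e)(0)|$ with $c$ independent of $\mathcal N$.*

*(b) If such maps converge pointwise for almost every $(t,z)$, then for fixed initial errors $e(t_f)$ converges to its value for the limit map.*

*(c) Let $\mathcal P_0,\mathcal P_1$ be causal bounded linear operators. Define $\mathcal Ty=0$ on $[0,\tau)$ and*
$$
(\mathcal Ty)(s+\tau)=(\mathcal P_0y)(s)+\int_0^1(\mathcal P_1y)(s+\tau z,z)\,dz .
$$
*Then $I-\mathcal T$ has a bounded causal inverse on $\mathcal L^2(0,t_f)$.*

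**Theorem 2.** *Let $a\ge0$ and $0<r\le\pi/2$. Consider $\Sigma_2(a)$ with $g=g_\ell$ and any $K_1$.*

*(a) If a linear boundary injection makes the error UGES with rate $\lambda$, then $\lambda\le\lambda^\star$.*

*(b) If $r=\pi/2$, no linear injection makes the error UGES.*

*Both claims remain true if (5) is required only for $|w|\le1$, bounded plant trajectories and small initial errors.*

*Proof.* Assume (5). Fix integers $k,j\ge1$, with $j=1$ in case (a). Set $t_f=(k+1)\tau$ and $h=\tau/j$.

*Step 1: the unknown input selects the rotation.* Choose signs $\sigma_0,\dots,\sigma_{kj-1}\in\{\pm1\}$. Let $\sigma(s)=\sigma_l$ on $[lh,(l+1)h)$, and $\sigma(s)=1$ outside $[0,k\tau)$. Put
$$
p(s)=\sigma(s)\operatorname{dist}(s,h\mathbb Z).
$$
Then $\chi=(p,0)$ and $x(t,z)=(p(t-\tau z),0)$ form a bounded plant trajectory with $|w|\le1$.

Start the error at $\epsilon(0,\cdot)=0$ and $e(0)=\theta e^0$, and divide it by $\theta>0$. The result solves (4) with $\mathcal N$ replaced by $q\mapsto\theta^{-1}\mathcal N(\theta q)$. As $\theta\downarrow0$, this map tends to $q\mapsto\ell\sigma(t-\tau z)J_0q$ wherever $p(t-\tau z)\ne0$.

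From now on, all signals refer to the limiting linear system. By Lemma 3(b),
$$
|e(t_f)|\le\kappa e^{-\lambda t_f}|e^0|\qquad\text{for every choice of signs.}\tag{10}
$$
Taking real and imaginary parts shows that (10) also holds for complex $e^0$. Choose $e^0=(0,1,-\mathrm i)$, so that $Fe^0=ae^0$ and $J_0e^0=\mathrm ie^0$.

*Step 2: a closed equation for the output error.* By uniqueness, $\tilde y=0$ on $[0,\tau)$. Let $\Phi_s(z)=\exp(rz\sigma(s)J_0)$. Integrating along the characteristic that enters at time $s\in(0,k\tau)$ gives
$$
\begin{aligned}
\tilde y(s+\tau)={}&e^{as}e^{\mathrm ir\sigma(s)}e^0-\Phi_s(1)\Big[v_1(s)+\int_0^se^{F(s-t)}v(t)\,dt\Big]\\
&-\int_0^1\Phi_s(1-z)\big[r\sigma(s)J_0v_3+\tau v_2\big](s+\tau z,z)\,dz .
\end{aligned}\tag{11}
$$
By Lemma 3(c), this equation determines $\tilde y$ causally. Its restriction to times $t<lh+\tau$ does not involve $\sigma_l$. Hence, at those times, neither $\tilde y$ nor the injections depend on $\sigma_l$.

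In particular, let $s\in[lh,(l+1)h)$. The first bracket in (11) does not depend on $\sigma_l$. Neither do $v_2(s+\tau z,z)$ and $v_3(s+\tau z,z)$ when $z\le1-1/j$.

*Step 3: averaging with complex weights.* For a function $Y$ of the signs, define
$$
\langle Y\rangle=\sum_{\sigma}Y(\sigma)\prod_{l=0}^{kj-1}\frac{1+\mathrm i\sigma_l\cot r}{2}.
$$
This operation commutes with the injection. The two weights of each sign sum to one. Thus $\langle\phi(\sigma_l)Y\rangle=\langle\phi(\sigma_l)\rangle\langle Y\rangle$ whenever $Y$ does not depend on $\sigma_l$. Moreover,
$$
\langle e^{\mathrm ir\sigma_l}\rangle=\cos r-\cot r\sin r=0,\qquad|\langle Y\rangle|\le(\sin r)^{-kj}\max_\sigma|Y| .\tag{12}
$$

Averaging (11) removes its first term and gives
$$
\langle\tilde y\rangle=\mathcal T\langle\tilde y\rangle+\varrho .
$$
Here $\mathcal T$ is obtained by averaging the matrix coefficients in (11). It has the form in Lemma 3(c) and does not depend on $j$. By Step 2, the remainder $\varrho$ comes only from the last integral in (11), restricted to $z>1-1/j$.

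In case (a), $\varrho=0$. Hence $\langle\tilde y\rangle=0$, $\langle v\rangle=0$ and $\langle e(t_f)\rangle=e^{at_f}e^0$. By (10) and (12),
$$
e^{(a+\lambda)(k+1)\tau}\sin^kr\le\kappa .
$$
Letting $k\to\infty$ gives $\lambda\le\lambda^\star$.

In case (b), the weights are probabilities. By Lemma 3(a), $v_2$ and $v_3$ are bounded in $\mathcal L^2$, uniformly in $j$ and in the signs. The Cauchy–Schwarz inequality in $z$ gives $\|\varrho\|\le cj^{-1/2}$. As $j\to\infty$, we get $\langle\tilde y\rangle\to0$ and $\langle e(t_f)\rangle\to e^{at_f}e^0$. Then (10) implies $e^{(a+\lambda)t_f}\le\kappa$, which is false for large $k$. ∎

**Corollary 1.** *For $\Sigma_2(a)$ with $a\ge0$ and $\ell>0$, the following are equivalent.*

*(i) For each $\ell$-Lipschitz $g$, some linear boundary injection makes the error UGES.*

*(ii) One linear boundary injection does so for all $\ell$-Lipschitz $g$.*

*(iii) $\ell\tau<\arcsin e^{-a\tau}$.*

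*Under (iii), the supremum of the rates achievable for all such $g$ is $\lambda^\star$. For $a=0$, the equivalence also holds with "linear boundary injection" replaced by "constant gain" or by "linear injection".*

*Proof.* Proposition 2 gives (iii)⇒(ii), and (ii)⇒(i) is immediate. If (iii) fails, take $\ell'=\tau^{-1}\arcsin e^{-a\tau}\le\ell$. Theorem 2(a), applied to $g_{\ell'}$, excludes every positive rate, so (i) fails. The rate follows from the same two results. For $a=0$, use also Proposition 1 and Theorem 2(b). ∎

### B. Nonlinear Injection Designed from the Sector

The gains of [1] depend on the sector and not on the particular nonlinearity. We now keep this property and drop linearity. For $\Sigma_n(a)$, consider the PDE copy in (3) with $v_1=v_2=v_3=0$ and
$$
\hat\chi=(y_1,\hat\eta),\qquad\dot{\hat\eta}=a\hat\eta+v_0,\qquad\hat x(0,\cdot)=0,\qquad\hat\eta(0)=0 .
$$

A *sector-based law* is any deterministic causal map from $(y_1,y_2,\hat y_2)$ to a locally integrable $v_0$. It may depend on $n,a,\ell,\tau$, but not on $g$. The PDE copy still uses the true $g$. No continuity is required of the law, since the transport delay makes the interconnection uniquely solvable by steps.

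The *cost* of a law is the supremum of
$$
\sup_t|\eta-\hat\eta|+\operatorname*{ess\,sup}_t|v_0|
$$
over all $\ell$-Lipschitz $g$, all $w$, and all initial states with $x(0,\cdot)=0$ and $|\eta(0)|=1$. Let $\kappa_n$ be the infimum of the cost over all laws.

**Theorem 3.** *Fix $a,\ell,\tau>0$.*

*(a) If $\ell\tau<\arcsin e^{-a\tau}$, then $\sup_n\kappa_n<\infty$.*

*(b) If $\ell\tau>\arcsin e^{-a\tau}$, there is $c>0$ such that $\kappa_n\ge e^{cn}$ for all large $n$.*

*Proof.* (a) Use Theorem 1(a) with $K_1=\mathbf e_1$, $\psi(0)=0$, and $X$ a fixed multiple of $I$. The constants in its proof involve only matrix norms that do not depend on $n$. So $Z$ is bounded uniformly in $n$. The same holds for $v_0$, because $|\tilde y|\le e^r\sup_t|e|$ and $|m|\le c\sqrt Z$.

(b) We feed the law artificial data that reveal one component of $\eta(0)$ per round. We then construct a nonlinearity for which these data are the true signals.

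Choose $r_0<r_1<\min(r,\pi/2)$ and $h\in(\tau/2,\tau)$ such that $\rho=\sin r_0$ satisfies $\rho e^{ah}>1$. Let $\varepsilon_0>0$ be a small constant, fixed in Step 2 independently of $n$. Set
$$
k_*=\Big\lfloor n\min\Big\{\frac12,\ \frac{\varepsilon_0^2}{64\ln(1/\rho)}\Big\}\Big\rfloor .
$$
It suffices to show that, for large $n$, any law of cost $\kappa\le e^{n\varepsilon_0^2/64}$ satisfies
$$
\kappa\ge\tfrac12(\rho e^{ah})^{k_*}.\tag{13}
$$

Projecting $v_0$ onto the ball of radius $\kappa$ changes none of the runs that define the cost. We may therefore assume that $|v_0|\le\kappa$ on all data. Then $q(s)=e^{-as}\hat\eta(s)$ is $\kappa$-Lipschitz.

*Step 1: the artificial data.* Let $b_j=\rho^j\cos r_0$ for $j<k_*$ and $b_{k_*}=\rho^{k_*}$, so that $\sum_{j\ge k}b_j^2=\rho^{2k}$. Let $\Theta$ be zero on $(-\infty,h-\tau]$, one on $[0,\infty)$, and affine in between. For orthonormal $\mathbf u_0,\dots,\mathbf u_{k_*}\in\mathbb R^n$, to be chosen in Step 3, define
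$$
\eta^0=\sum_jb_j\mathbf u_j,\qquad\bar\eta(s)=\sum_j\Theta(s-jh)\,b_j\mathbf u_j .
$$
On $[0,k_*h]$, set
$$
\alpha=\eta^0-q,\qquad\bar\alpha=\bar\eta-q,\qquad\beta=\sqrt{|\bar\alpha|^2+1-|\bar\eta|^2}\;\frac{\bar\alpha}{|\bar\alpha|}.
$$
Let $P$ be a large constant, specified in Step 4. The law receives $y_1(t)=P(t+1)$, the values $y_2=\hat y_2=0$ on $[0,\tau)$, and afterwards
$$
y_2(s+\tau)=(y_1(s),0),\qquad\hat y_2(s+\tau)=\big(y_1(s),-e^{as}\beta(s)\big).\tag{14}
$$

*Step 2: an angle estimate.* For $k<k_*$ and $s\in I_k=[kh,(k+1)h]$, put
$$
\zeta_k=q-\sum_{j<k}b_j\mathbf u_j,\qquad\mu_k=\sqrt{|\zeta_k|^2+\rho^{2k}} .
$$
We shall arrange that
$$
|\langle\zeta_k(s),\mathbf u_j\rangle|\le\varepsilon_0\mu_k(s)\qquad(s\in I_k,\ j\ge k).\tag{15}
$$
On $I_k$ we have, for some $\theta\in[0,1]$,
$$
\alpha=\sum_{j\ge k}b_j\mathbf u_j-\zeta_k,\qquad\bar\alpha=b_k\mathbf u_k+\theta b_{k+1}\mathbf u_{k+1}-\zeta_k .
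$$
Also $\sum_{j\ge k}b_j\le\mu_k/(1-\rho)$ and $1-|\bar\eta|^2=\rho^{2k}-b_k^2-\theta^2b_{k+1}^2$. With implied constants depending only on $r_0$, condition (15) gives
$$
\begin{aligned}
|\alpha|^2&=\mu_k^2+O(\varepsilon_0\mu_k^2),\qquad|\beta|^2=\mu_k^2+O(\varepsilon_0\mu_k^2),\\
|\bar\alpha|^2&=|\zeta_k|^2+b_k^2+\theta^2b_{k+1}^2+O(\varepsilon_0\mu_k^2)\ge\big(\cos^2r_0-O(\varepsilon_0)\big)\mu_k^2,\\
\langle\alpha,\bar\alpha\rangle&=|\zeta_k|^2+b_k^2+\theta b_{k+1}^2+O(\varepsilon_0\mu_k^2)\ge|\bar\alpha|^2-O(\varepsilon_0\mu_k^2).
\end{aligned}
$$
The angle $\vartheta$ between $\alpha$ and $\beta$ thus satisfies $\cos\vartheta\ge\cos r_0-O(\varepsilon_0)$. Fix $\varepsilon_0$ so small that
$$
\vartheta+\Big|\ln\frac{|\beta|}{|\alpha|}\Big|\le r_1,\qquad|\alpha|\ge\frac{\mu_k}2,\qquad|\bar\alpha|\ge\frac{\mu_k\cos r_0}2 .\tag{16}
$$
The last bound makes $\beta(s)$ well defined. It uses (15) only for the vectors that appear in $\bar\eta(s)$.

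*Step 3: choice of the directions.* Suppose that $\mathbf u_0,\dots,\mathbf u_{j-1}$ have been chosen. The data up to time $(j+1)h$ involve $\beta(s)$ only for $s\le jh+h-\tau$. For these $s$, the vector $\bar\eta(s)$ contains only directions already chosen. Hence the curves $\zeta_k/\mu_k$ on $I_k$, for $k\le\min(j,k_*-1)$, are already determined.

These curves lie in the unit ball and are $\kappa\rho^{-k_*}$-Lipschitz. Together they admit an $\varepsilon_0/2$-net of $O(ne^{n\varepsilon_0^2/32})$ points in that ball.

For $\mathbf u$ uniform on the unit sphere of $\mathbb R^d$ and $|y|\le1$, one has $\Pr(|\langle\mathbf u,y\rangle|>t)\le2e^{-dt^2/2}$ [18, Lemma 2.2]. Apply this with $t=\varepsilon_0/2$ in the orthogonal complement of the chosen directions, where $d\ge n/2$. Each net point fails with probability at most $2e^{-n\varepsilon_0^2/16}$. For large $n$, the union bound gives a vector $\mathbf u_j$ satisfying (15).

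*Step 4: construction of $g$.* Define $\Omega(s)$ by
$$
\tau\Omega=\ln\frac{|\beta|}{|\alpha|}\,I+\frac{\vartheta}{\sin\vartheta}\,\frac{\beta\alpha^\top-\alpha\beta^\top}{|\alpha||\beta|}.
$$
The second term generates the rotation by $\vartheta$ from the direction of $\alpha$ to that of $\beta$. Hence $e^{\tau\Omega}\alpha=\beta$, and $\tau|\Omega|\le r_1$ by (16). Since $\Omega$ is normal and $r_1<\pi/2$, the matrix $\int_0^\tau e^{t\Omega}dt$ has a uniformly bounded inverse. Define $\gamma(s)$ by
$$
e^{\tau\Omega}e^{as}\eta^0+\int_0^\tau e^{t\Omega}dt\;\gamma=0 .
$$
For fixed $s$, the time-$\tau$ flow of $\dot\xi=\Omega(s)\xi+\gamma(s)$ then sends
$$
e^{as}\eta^0\mapsto0,\qquad e^{as}q(s)\mapsto-e^{as}\beta(s).\tag{17}
$$

The factor $\vartheta/\sin\vartheta$ is a smooth function of $\cos\vartheta\in[0,1]$. By (16) and the Lipschitz bound on $q$, the functions $\Omega$ and $\gamma$ are bounded and Lipschitz on $[0,k_*h]$. The trajectories in (17) stay in a ball, and we let $\Pi$ be the projection onto it. These bounds and the radius of the ball depend only on $\kappa$, $k_*$ and the fixed parameters. They do not depend on $P$ or on the directions.

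Extend $\Omega$ and $\gamma$ by zero for $s\le-1$, affinely on $[-1,0]$, and by constants for $s\ge k_*h$. Set
$$
g(p,\xi)=\big(0,\ -\Omega(p/P-1)\Pi(\xi)-\gamma(p/P-1)\big).
$$
Its Lipschitz constant is at most $r_1/\tau+c'/P$, where $c'$ is determined by the bounds above. So $P$ can be fixed before Step 1 to make $g$ $\ell$-Lipschitz.

Run the plant with this $g$, with $w=P$, $x(0,\cdot)=0$ and $\chi(0)=(P,\eta^0)$. Since $g(0)=0$, both outflows vanish on $[0,\tau)$. Along the characteristic that enters at time $s$, the first component equals $P(s+1)$ in both the plant and the copy. By (17) and induction over intervals of length $\tau$, the true signals coincide with (14). Finally, (16) gives
$$
\kappa\ge|(\eta-\hat\eta)(k_*h)|=e^{ak_*h}|\alpha(k_*h)|\ge\tfrac12(\rho e^{ah})^{k_*},
$$
which is (13). ∎

## VI. Examples

**Example 1.** Consider $\Sigma_2(0)$ with the sector data (2). Detectability fails, so the relevant result of [1] is its Theorem 2. That result requires scalars $\mu,\kappa>0$, a diagonal $P\succ0$ and further matrices, including $Y$, for which a block matrix is negative definite at every $z\in[0,1]$.

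Take $z=1$ and delete the block associated with $\epsilon(t,1)$. Since $RA=0$, the requirement implies
$$
-\mu e^{-\mu}\xi^\top P\xi+2\xi^\top\big(\kappa T^\top U_2-e^{-\mu}\tau PS\big)\rho-\kappa|\rho|^2+q^\top(\operatorname{He}Y+P)q-2\tau q^\top YS\rho<0
$$
for all $(\xi,q,\rho)\ne0$. With $\rho=(0,\ell\xi)$ and $y=Y^\top q$, this becomes
$$
-e^{-\mu}(\mu-2r)\xi^\top P\xi+2r\,y^\top\xi+2y^\top q+q^\top Pq<0 .
$$
Setting $q=0$ shows that $\mu>2r$. For $q\ne0$, maximizing over $\xi$ gives
$$
\frac{r^2e^\mu}{\mu-2r}\,y^\top P^{-1}y+2y^\top q+q^\top Pq<0 .
$$
The leading coefficient must be less than one, so $r^2<e^{-\mu}(\mu-2r)\le e^{-1-2r}$. Hence $re^r<e^{-1/2}$ and $r<0.405$.

By Corollary 1, the same observer can be tuned for every $r<\pi/2$. This range is more than $3.8$ times larger, and no linear injection extends it.

**Example 2.** The second example of [1] has $\Lambda=\operatorname{diag}(\sqrt2,2)$, $N=I$, $C=[1\ \ 0]$ and
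$$
RA=\begin{bmatrix}0&1&0\\-1&0&0\\1&-1&0\end{bmatrix},\qquad M=\begin{bmatrix}1&1&1\\0&1&0\end{bmatrix}.
$$
The hidden eigenvalues are $\pm\mathrm i$. Their eigenvectors $(1,\pm\mathrm i,-1\mp\mathrm i)$ are not in $\ker M$, and $\tau=1/\sqrt2$. The design in [1] treats one scalar coupling term with Lipschitz constant $1$. For each $\ell<\pi/\sqrt2\approx2.22$, Proposition 1 gives a constant gain that works for every $\ell$-Lipschitz $g\colon\mathbb R^2\to\mathbb R^2$.

## VII. Conclusion

For imaginary hidden modes that enter the PDE, and with the whole outflow measured, the constant-gain UIO of [1] tolerates every Lipschitz nonlinearity with $\ell\tau<\pi/2$. No linear injection of the outflow error has a larger worst-case range. On the benchmark with hidden growth rate $a$, the exact limit of linear boundary injection is $\arcsin e^{-a\tau}$. For $a>0$, sector-based nonlinear laws cannot go strictly beyond it without a cost exponential in the number of channels.

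These are worst-case statements, and condition (8) is not claimed to be necessary for each individual plant. For $a>0$, the exact limits for constant gains and for in-domain linear injection are not determined here.

## References

[1] A. Cristofaro and F. Ferrante, "Unknown input observer design for a class of semilinear hyperbolic systems with dynamic boundary conditions (extended version)," arXiv:2211.16859, 2022.

[2] J. Chen, R. J. Patton, and H.-Y. Zhang, "Design of unknown input observers and robust fault detection filters," *Int. J. Control*, vol. 63, 1996.

[3] F. Castillo, E. Witrant, C. Prieur, and L. Dugard, "Boundary observers for linear and quasi-linear hyperbolic systems with application to flow control," *Automatica*, vol. 49, 2013.

[4] F. Ferrante, A. Cristofaro, and C. Prieur, "Boundary observer design for cascaded ODE–hyperbolic PDE systems: A matrix inequalities approach," *Automatica*, vol. 119, 2020.

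[5] A. Hasan, O. M. Aamo, and M. Krstic, "Boundary observer design for hyperbolic PDE–ODE cascade systems," *Automatica*, vol. 68, 2016.

[6] M. Arcak and P. Kokotović, "Nonlinear observers: A circle criterion design and robustness analysis," *Automatica*, vol. 37, 2001.

[7] F. Ferrante and A. Cristofaro, "Observer design for systems of conservation laws with Lipschitz nonlinear boundary dynamics," in *Proc. American Control Conf.*, 2020.

[8] E. Fridman and M. Terushkin, "New stability and exact observability conditions for semilinear wave equations," *Automatica*, vol. 63, 2016.

[9] T. Strecker, O. M. Aamo, and M. Cantoni, "Predictive feedback boundary control of semilinear and quasilinear 2×2 hyperbolic PDE-ODE systems," arXiv:2105.09039, 2021.

[10] L. Romano, O. M. Aamo, M. Krstić, J. Åslund, and E. Frisk, "Boundary adaptive observer design for semilinear hyperbolic rolling contact ODE-PDE systems with uncertain friction," arXiv:2601.09223, 2026.

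[11] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[12] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[13] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[14] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[15] M. Athans, R. Ku, and S. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[16] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239, 2016.

[17] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

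[18] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

## Appendix: Auxiliary Results

*Proof of Lemma 2.* Let $\Gamma(p,\rho)=\max\{-\rho,\min\{p,\rho\}\}$ for $\rho\ge0$. This function is $1$-Lipschitz and satisfies $|\Gamma|\le\rho$. For $q\ne0$,
$$
g_\ell(p,q)=\big(0,\ -\ell\,\Gamma(p,|q|)\,Jq/|q|\big).
$$
Let $q,q'\ne0$ have norms $\rho,\rho'$ and form an angle $\vartheta$. Write $\Gamma=\Gamma(p,\rho)$ and $\Gamma'=\Gamma(p',\rho')$. Then
$$
\begin{aligned}
\ell^{-2}|g_\ell(p,q)-g_\ell(p',q')|^2&=(\Gamma-\Gamma')^2+2\Gamma\Gamma'(1-\cos\vartheta)\\
&\le(p-p')^2+(\rho-\rho')^2+2\rho\rho'(1-\cos\vartheta)\\
&=|(p,q)-(p',q')|^2 .
\end{aligned}
$$
The remaining cases follow by continuity. ∎

*Proof of Lemma 3.* For $\beta>0$, use the equivalent norm
$$
\|y\|_\beta^2=\int_0^{t_f}e^{-2\beta t}|y|^2dt=e^{-2\beta t_f}\|y\|^2_{\mathcal L^2(0,t_f)}+2\beta\int_0^{t_f}e^{-2\beta t}\|y\|^2_{\mathcal L^2(0,t)}dt .
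$$
The second expression shows that passing to this norm does not increase the gain of a causal linear operator.

Consider $\partial_t\epsilon+\tau^{-1}\partial_z\epsilon=\varphi$ with inflow $b$ and zero initial state. With all signals extended by zero to $t<0$, its solution is
$$
\epsilon(t,z)=b(t-\tau z)+\tau\int_0^z\varphi\big(t-\tau(z-z'),z'\big)\,dz' .
$$
A delay of length $\tau z$ has gain at most $e^{-\beta\tau z}$ in the weighted norm. The Minkowski and Cauchy–Schwarz inequalities therefore give
$$
\|\epsilon\|_\beta+\|\epsilon(\cdot,1)\|_\beta\le c\,\beta^{-1/2}\big(\|b\|_\beta+\|\varphi\|_\beta\big),\tag{18}
$$
with $c$ depending only on $\tau$.

Given a pair $(\epsilon,\tilde y)$, compute from (4) the injections, then $e$, and then the inflow and the source term. Solving the transport equation with the prescribed initial state gives a new pair. By (18), this map is a contraction with factor $1/2$ for some $\beta$ independent of $\mathcal N$. Its fixed points are the solutions of (4), and its value at zero has norm at most $c|(\epsilon,e)(0)|$. This proves (a).

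In (b), the contractions converge at every pair by dominated convergence. They share the factor $1/2$, so their fixed points converge. Hence $v$ converges in $\mathcal L^2$, and $e(t_f)$ converges.

In (c), estimate (18) shows that $\mathcal T$ has weighted gain at most $1/2$ for large $\beta$. The Neumann series gives a bounded causal inverse of $I-\mathcal T$. ∎
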